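# How Much Cooperation Does the Gaussian Cognitive Interference Channel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive interference channel one encoder is given the whole message of the other. We ask how much of this message is needed in the Gaussian case, by replacing that knowledge with a rate-limited link. Our main results concern a cognitive user operating at its interference-free capacity. They hold in weak interference whenever the link is of any use, and in strong interference when the product of the cross gains has modulus in $(0,1)$. For these channels we find, to within one bit, the least link rate that supports any feasible primary rate. Under further explicit conditions we find the trade-off exactly. It is attained by a proper split of the primary message into a public and a private part, in a proportion set by the link rate. At the corner of the known capacity region, the entire primary message is needed below a threshold on the primary power. Above a second threshold a lattice coset suffices, and the least link rate tends to an explicit finite limit while the primary rate grows without bound.

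**Index Terms:** cognitive interference channel, conferencing, rate-splitting, dirty paper coding, lattices, corner point.

## I. Introduction

A cognitive radio can exploit what it knows about a neighboring transmission, but acquiring this knowledge has a cost. The *cognitive interference channel* [1] sets the cost aside and hands the primary message to the cognitive encoder.

For the Gaussian channel, capacity has been found in the "weak interference" [2], [3], "very strong interference" [4] and "primary decodes cognitive" [5] regimes. Rini, Kurniawan and Goldsmith [6] extended the last two by splitting the primary message. The cognitive receiver decodes a public part, and the cognitive encoder pre-codes against a private part. They observed that the best strategy depends on the level of cooperation, measured by the power spent on the primary signal. Unexpectedly, their optimal split is always all-public or all-private.

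We measure cooperation in bits instead. A link of rate $R_0$ runs from the primary to the cognitive encoder. How large must $R_0$ be to reach the known capacity points, and does a proper split become optimal when it is smaller?

We show that a known capacity point at which the encoders beamform needs the whole primary message. The interesting case is therefore the one in which the cognitive user keeps its interference-free rate. There, under condition (2) below, we prove three results.

- The trade-off between $R_0$ and the primary rate is determined to within one bit of $R_0$ (Th. 8).
- Under explicit further conditions, a proper split is exactly optimal (Th. 9 and Cor. 10).
- When the corner of the known outer bound is achievable by binning, the part of the primary rate that need *not* be shared lies between $\log^+\rho$ and $\log(\max\{1,\rho\}+1/\sigma)$. It is exactly zero if $\rho\le 1-2/\sigma$ (Th. 11). The parameters $\rho$ and $\sigma>1$ are defined in (4).

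Partial cognition has been studied in strong interference [7] and in mixed interference [8]. Wang and Tse [9] found the capacity region with conferencing encoders to within 6.5 bits. Such an approximation lets the cognitive rate move, so it does not answer our question. For $R_0=0$ the question is Costa's corner point problem, settled by Polyanskiy and Wu [10]; see also [11]. Superposition combined with binning is optimal for a class of discrete Z-channels with full cognition [12].

Our inner bound uses the fact that lattice pre-coding depends on the interference only modulo a lattice [13]. Our converse builds on the transportation method of [10] and uses auxiliary receivers in the spirit of [14]. Its main step shows that, for every code considered, the cognitive receiver in effect learns the dirty paper codeword of [15].

**Paper Organization:** Sec. II defines the model and Sec. III collects known results. Secs. IV and V give the inner and outer bounds. Sec. VI contains the capacity results, Sec. VII two examples, and Sec. VIII what remains open.

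**Notation**

- Logarithms are natural, $\mathcal C(x)=\log(1+x)$, $\log^+x=\max\{0,\log x\}$ and $\bar\alpha=1-\alpha$.
- A *standard noise* has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries and is independent of everything else.

## II. Channel Model

The channel is
$$Y_1=X_1+aX_2+N_1,\qquad Y_2=bX_1+X_2+N_2, \tag{1}$$
with $a\in\mathbb C$, $b\ge0$, standard noises, and $\mathbb E\|X_i\|^2\le nP_i$ over $n$ channel uses, where $P_i>0$. The messages $W_i$ are independent and uniform, with rates $R_i$. Receiver $i$ must decode $W_i$ with vanishing error probability.

The primary encoder transmits $X_2(W_2)$ and sends an index $J(W_2)$, taking at most $e^{nR_0}$ values, to the cognitive encoder. The latter transmits $X_1(W_1,J)$. Limits of achievable rate pairs are also called achievable. For $R_0=\infty$ this is the Gaussian Cognitive InterFerence Channel (G-CIFC).

We study two quantities:

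- $R_2^*(R_0)$, the largest $R_2$ for which $(\mathcal C(P_1),R_2)$ is achievable;
- $R_0^*$, the infimum of the link rates for which a given rate pair is achievable.

Except in Ths. 1 and 12, we assume
$$0<|a|^2\kappa<1+P_1,\qquad \kappa=\max\{1,b^2\}+b^2P_1. \tag{2}$$
For $b>1$ this reads $0<|a|b<1$. For $b\le1$ it excludes only channels in which the cognitive receiver is free of interference or can decode it at the full primary rate $\mathcal C(P_2/\kappa)$. In those channels $R_2^*$ does not depend on $R_0$.

Put $x_0=\sqrt{P_1}$ and $g=(1+P_1)/(ax_0)$. Let $V=X_1/x_0$, $S=X_2/g$ and $U=V+S$. Then $U$ is the dirty paper combination of [15], and
$$Y_1=x_0U+S/x_0+N_1,\qquad Y_2=bx_0V+gS+N_2. \tag{3}$$
Define
$$\rho=\frac{|a|^2P_1P_2}{(1+P_1)^2},\quad \gamma_1=1+\frac1{P_1},\quad \sigma=\frac{|g|^2}{\kappa},\quad \gamma_2=\frac{|g|^2}{1+b^2P_1},\quad \gamma_3=1+|g-bx_0|^2. \tag{4}$$
The power constraints on $V$ and $S$ are $1$ and $\rho$. By (2) and the Cauchy–Schwarz inequality, $\gamma_1<\sigma\le\gamma_2\le\gamma_3$. Finally, with $\Delta=[\mathcal C(b^2P_1)-\mathcal C(P_1)]^+$, let
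$$R_{\rm pub}(z)=\mathcal C(\gamma_1\rho)-\mathcal C(\gamma_1z),\qquad R_{\rm priv}(z)=\min\{\mathcal C(\gamma_3z),\ \mathcal C(\gamma_2z)+\Delta\}. \tag{5}$$

## III. Known Results for the G-CIFC

**Theorem 1. Known capacity points [2]–[6].** The pairs $\mathbf r(\alpha)$, $\alpha\in[0,1]$, given by
$$R_1=\mathcal C(\alpha P_1),\qquad R_2=\mathcal C\big(b^2P_1+P_2+2b\sqrt{\bar\alpha P_1P_2}\big)-\mathcal C(\min\{1,b^2\}\alpha P_1), \tag{6}$$
trace the boundary of an outer bound for the G-CIFC. All are achievable if $b\le1$, and in the regimes of [4]–[6]. For $b\ge1$, the corner $\mathbf r(1)$ is achieved by superposition if
$$(1-b^2)P_1+(|a|^2-1)P_2\ge0, \tag{7}$$
and by binning if
$$P_2|1-ab|^2(1+P_1)\ge(b^2-1)(1+P_1+|a|^2P_2). \tag{8}$$

Condition (8) always holds when $b\le1$.

**Theorem 2. No cooperation [10].** $R_2^*(0)=\mathcal C(|a|^2P_2/(1+P_1))=\mathcal C(\gamma_1\rho)$.

This is stated in [10] for real channels. It is also the case $R_0=0$ of our bounds.

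**Lemma 3. Entropy inequalities.** Let $N$ be a standard noise, $W$ a conditioning variable, and $A,A',\Xi$ random vectors in $\mathbb C^n$ with finite second moments.

(a) [16] The function $t\mapsto\exp\{\frac1nI(A;\sqrt tA+N|W)\}$ is concave.

(b) [17] Suppose $\mathbb E\|\Xi\|^2\le nv(1+\epsilon)$ and $h(\Xi|W)\ge n(\log\pi ev-\epsilon)$. Then $\Xi$ can be coupled with $Z\sim\mathcal N_{\mathbb C}(0,vI)$, independent of $W$, so that $\mathbb E\|\Xi-Z\|^2\le2nv\epsilon$.

(c) [10, Cor. 4] Suppose $\mathbb E\|A\|^2,\mathbb E\|A'\|^2\le nP$, and that $A+N$ and $A'+N$ can be coupled given $W$ with mean square distance at most $n\epsilon$. Then $|h(A+N|W)-h(A'+N|W)|\le c_Pn\sqrt\epsilon$, where $c_P$ depends only on $P$.

Without $W$, the function in (a) is the perspective of Costa's concave entropy power. Conditioning takes a geometric mean, which preserves concavity. Part (b) is Talagrand's inequality, since the conditional divergence from the Gaussian law is at most $2n\epsilon$. Part (c) follows from its unconditional form by the Cauchy–Schwarz inequality.

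## IV. Inner Bound

We adapt the scheme of [6], with private power $z$ and public fraction $\beta=1-z/\rho$. The public part is not sent over the link. Of the private part, only a lattice coset is sent.

**Theorem 4. Rate-splitting with coset sharing.**
$$R_2^*(R_0)\ge R_{\rm in}(R_0):=\max_{0\le z\le\rho}\Big\{R_{\rm pub}(z)+\min\{R_{\rm priv}(z),\ R_0+\log^+z\}\Big\}. \tag{9}$$

*Proof:* By continuity we may take $z>0$.

*The lattice.* Write $[\cdot]$ for reduction modulo a lattice $\Lambda\subset\mathbb C^m$ of covolume $(\pi e)^m$. Let $Z_u\sim\mathcal N_{\mathbb C}(0,uI_m)$, and let $p$ be the density of $Z_1$. Then
$$H(Z_1|[Z_1])=h(Z_1)-h([Z_1])=\mathbb E\log\sum_{x\in\Lambda}\frac{p(Z_1+x)}{p(Z_1)}.$$
By Siegel's theorem [18], the sum of an integrable function over the nonzero points of a random lattice has mean equal to its integral divided by the covolume. By Jensen's inequality, some $\Lambda$ therefore has
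$$H(Z_1|[Z_1])\le\mathbb E\log\big(1+e^{\|Z_1\|^2-m}\big)\le\log2+\sqrt m=:m\delta .$$
Conditioning on an independent Gaussian increment gives $H(Z_u|[Z_u])\le m\delta$ for $u\le1$, and $h([Z_u])\ge h([Z_1])$ for $u\ge1$. Also, $h([Z_u])$ exceeds neither $h(Z_u)$ nor $m\log\pi e$. Hence
$$-\delta\le\tfrac1mh([Z_u])-\log(\pi e\min\{1,u\})\le0. \tag{10}$$

*The code.* Treat $m$ channel uses as one symbol. Let $V,T,S'$ be independent white Gaussian vectors with variances $1,\rho-z,z$, and put
$$S=T+S',\qquad K=[S'],\qquad \tilde U=[V+S'].$$
Then $(V,\tilde U)-K-S'$ is a Markov chain. Generate the following codebooks:

- public codewords $T$;
- cloud centers $K$ at rate $R_a\le R_0$, each with satellites $S'$ at rate $R_b$;
- codewords $\tilde U$ at rate $R_1+R'$, in bins of rate $R'$.

The link carries the index of $K$. The cognitive encoder finds in bin $W_1$ a codeword $\tilde U$ typical with $K$, and draws $V$ from $P_{V|K,\tilde U}$.

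Both receivers first decode and subtract $T$. This is possible at rates below $R_{\rm pub}(z)$ because $\gamma_2>\gamma_1$. Call the residual outputs $Y_1',Y_2'$. Receiver 1 decodes $\tilde U$. Receiver 2 decodes $K$ by searching over the pairs $(K,S')$ if $b\le1$, and over the triples $(K,S',\tilde U)$ if $b>1$. It then decodes $S'$ given $K$.

By the covering and packing lemmas, with the usual discretization [19], it suffices that
$$mR'>I(\tilde U;K),\qquad m(R_1+R')<I(\tilde U;Y_1'),\qquad R_b=0\ \text{ or }\ mR_b<I(S';Y_2'|K),$$
together with $m(R_a+R_b)<I(S';Y_2')=m\,\mathcal C(\gamma_2z)$ if $b\le1$. If $b>1$, the last condition is replaced by
$$m(R_a+R_b)<I(S';Y_2',\tilde U),\qquad m(R_a+R_b+R_1+R')<I(S',\tilde U;Y_2')+I(\tilde U;K).$$

*The rates.* Given $Y_1'$, the vector $V+S'$ has variance $1/(1+P_1)$. Given $Y_2'$, the vector $S'$ has variance below $1/\gamma_2<1$, and $V+S'$ has variance
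$$u=\frac{1+\gamma_3z}{(1+\gamma_2z)(1+b^2P_1)}.$$
Given $(Y_2',S')$, the variance of $V$ is $1/(1+b^2P_1)$. So (10) yields
$$\begin{aligned}
\tfrac1m\big(I(\tilde U;Y_1')-I(\tilde U;K)\big)&\ge\mathcal C(P_1)-\delta,\\
\tfrac1mI(S';Y_2'|K)=\tfrac1m\big(H(S'|K)-H(S'|K,Y_2')\big)&\ge\log^+z-\delta,\\
\tfrac1mI(S',\tilde U;Y_2')&\ge\mathcal C(\gamma_2z)+\mathcal C(b^2P_1)-\delta,\\
\tfrac1mI(S';Y_2',\tilde U)&\ge\mathcal C(\gamma_2z)+\mathcal C(b^2P_1)+\log\min\{1,u\}-\delta .
\end{aligned}$$
The last expression is at least $R_{\rm priv}(z)-\delta$. Let $m\to\infty$, so that $\delta\to0$. ∎

## V. Outer Bound

Fix a sequence of codes achieving $(\mathcal C(P_1),R_2)$ with link rate $R_0$.

Consider a finite list of observations $x_iV+y_iS+N_i$ with independent standard noises. The matched filter is a sufficient statistic, so the information in the list depends only on the Hermitian form $q=\sum_i|x_iV+y_iS|^2$. In such forms $V$, $S$ and $U=V+S$ are formal variables. Call the list $Y_q$, and define
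$$F(q)=\lim\tfrac1nI(W_1,W_2;Y_q),\qquad G(q)=\lim\tfrac1nI(W_2;Y_q|W_1),$$
$$B(t)=\lim\tfrac1nI(W_1;\sqrt tV+N|W_2),\qquad \Phi(\gamma)=F(\gamma|S|^2)=G(\gamma|S|^2).$$
The power constraints make these functions Lipschitz, uniformly in $n$, so all the limits exist along a subsequence. They have the following properties.

- **(P1)** They are continuous and nondecreasing, with forms ordered by $\preceq$.
- **(P2)** $G(q+q')-G(q)$ is nonincreasing in $q$, because conditioning reduces the entropy of $Y_{q'}$.
- **(P3)** For $q'$ of rank one, $e^{F(q+tq')}$, $e^{G(q+tq')}$ and $e^{B(t)}$ are concave in $t$, by Lem. 3(a).

Also $\Phi(0)=0$ and $\Phi(\gamma)\le\min\{R_2,\mathcal C(\gamma\rho)\}$.

**Lemma 5. The cognitive signal looks Gaussian.** We have $\mathbb E\langle V,S\rangle=o(n)$. For $|x|\le x_0$, we have $B(|x|^2)=\mathcal C(|x|^2)$ and
$$F\big(|xV+yS|^2+\gamma|S|^2\big)=\mathcal C(|x|^2)+\Phi\Big(\gamma+\frac{|y|^2}{1+|x|^2}\Big). \tag{11}$$

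*Proof:* Fano's inequality gives $B(P_1)\ge\mathcal C(P_1)$. By the maximum entropy bound, this forces $\mathbb E\|\mathbb E[V|W_2]\|^2=o(n)$, which proves the first claim. Since $B(t)\le\mathcal C(t)$, (P3) gives equality for $t\le P_1$.

By Lem. 3(b), $xV+N$ is then within mean square distance $o(n)$ of a Gaussian vector independent of $W_2$. By Lem. 3(c), replacing $V$ with an independent standard Gaussian vector does not change the left side of (11). After this replacement, (11) is the chain rule. ∎

For $0<x\le x_0$, let $q_x=|xU+S/x|^2$. Thus $q_{x_0}$ describes receiver 1. Let $d(q)$ be the value of $q$ at $(V,S)=(-1,1)$, a point where $U=0$.

**Lemma 6. The cognitive receiver learns $U$.** If $d(q)>1/P_1$, then
$$G(q)\le\lim_{L\to\infty}G(q+L|U|^2)=\Phi(1+d(q)), \tag{12}$$
with equality if $q\succeq q_x$ for some $x\in(0,x_0]$.

*Proof:* For $x<x_0$, expanding the squares gives
$$q':=q_{x_0}+(x^{-2}-x_0^{-2})|S|^2=q_x+(x_0^2-x^2)|U|^2 .$$
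By the first expression, $W_1$ can be decoded from $Y_{q'}$. Hence (11) gives
$$G(q')=F(q')-\mathcal C(P_1)=\Phi(1+x^{-2}).$$
On the other hand, the messages are independent, so
$$G(q_x)\ge\lim\tfrac1nI(W_2;Y_{q_x})=F(q_x)-B(x^2)=\Phi(1+x^{-2}).$$
The concave nondecreasing function $L\mapsto e^{G(q_x+L|U|^2)}$ is therefore constant on $[0,x_0^2-x^2]$, and so it is constant everywhere:
$$G(q_x+L|U|^2)=\Phi(1+x^{-2})\quad\text{for all }L\ge0. \tag{13}$$
By continuity this also holds for $x=x_0$.

If $x^{-2}>d(q)$, then for every $L$ we have $q+L|U|^2\preceq q_x+L'|U|^2$ for large $L'$. If $x^{-2}<d(q)$, then $q+L|U|^2\succeq q_x$ for large $L$. Letting $x^{-2}\to d(q)$ from both sides proves (12). Finally, if $q\succeq q_x$, then (13) and (P2) give $G(q+L|U|^2)=G(q)$. ∎

The primary receiver has the form $q_{\rm P}=|bx_0V+gS|^2$, and $1+d(q_{\rm P})=\gamma_3$. Fano's inequality and (12) give
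$$R_2\le G(q_{\rm P})\le\Phi(\gamma_3). \tag{14}$$

We now bring in the link. For $\tau\ge1$, let
$$\Psi(\tau)=\lim_{L\to\infty}G\big((\tau-1)|V|^2+L|U|^2\big).$$
Then $e^\Psi$ is concave, and $\Psi=\Phi$ on $[\gamma_1,\infty)$. Given $W_1$, the vector $V$ is a function of $J$, so $G(t|V|^2)\le R_0$ for all $t$. For $\tau'\ge\max\{\tau,\gamma_3\}$, (P2) and (14) give
$$G((\tau'-1)|V|^2)-G((\tau-1)|V|^2)\ge\Psi(\tau')-\Psi(\tau)\ge R_2-\Psi(\tau).$$
Therefore
$$R_2-R_0\le\Psi(\tau)-G\big((\tau-1)|V|^2\big)\qquad\text{for all }\tau\ge1. \tag{15}$$

The next lemma assigns to an arbitrary code a "public rate" $\log A$ and a "private power" $z$.

**Lemma 7. Lines act as rate splits.** Let $\ell(\gamma)=A(1+z\gamma)$, with $A\ge1$ and $z\ge0$. Suppose that $\ell$ meets $e^\Phi$ at some $\gamma_*\in[0,\sigma)$ and that $\ell(\sigma)\ge e^{\Phi(\sigma)}$. Then
$$R_2\le\log A+R_{\rm priv}(z).$$
If $\gamma_*=\gamma_1$, then also $z\le\rho$ and $\log A\le R_{\rm pub}(z)$.

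*Proof:* The last claim follows from $\ell(\gamma_1)\le1+\gamma_1\rho$. By concavity, $e^\Phi\le\ell$ on $[\sigma,\infty)$, so (14) gives $R_2\le\log A+\mathcal C(\gamma_3z)$.

For the other bound, put $\gamma(\eta)=\eta|g|^2/(1+\eta b^2P_1)$ and $\eta_0=1/\max\{1,b^2\}$. Then $\gamma(\eta_0)=\sigma$ and $\gamma(1)=\gamma_2$. By (11),
$$e^{F(\eta q_{\rm P})}=(1+\eta b^2P_1)\,e^{\Phi(\gamma(\eta))}\quad\text{for }\eta\le\eta_0 .$$
The function $(1+\eta b^2P_1)\ell(\gamma(\eta))$ is affine in $\eta$. It meets the concave function $e^{F(\eta q_{\rm P})}$ at a point below $\eta_0$ and dominates it at $\eta_0$. It therefore dominates it at $\eta=1$. Thus
$$R_2\le F(q_{\rm P})-B(b^2P_1)\le\mathcal C(b^2P_1)+\log\ell(\gamma_2)-\mathcal C(\min\{1,b^2\}P_1),$$
and the right side is $\log A+\mathcal C(\gamma_2z)+\Delta$. ∎

**Theorem 8. The trade-off to within one bit.** Under (2),
$$R_2^*(R_0)\le\max_{0\le z\le\rho}\Big\{R_{\rm pub}(z)+\min\{R_{\rm priv}(z),\ R_0+\log(1+z)\}\Big\}. \tag{16}$$
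In particular, $R_{\rm in}(R_0)\le R_2^*(R_0)\le R_{\rm in}(R_0+\log2)$.

*Proof:* Let $\ell_1(\gamma)=A_1(1+z_1\gamma)$ be the common right tangent of $e^\Phi$ and $e^\Psi$ at $\gamma_1$. It dominates both functions, so $A_1\ge1$. Taking $\tau=1$ in (15) gives
$$R_2-R_0\le\log A_1+\log(1+z_1).$$
Together with Lem. 7 this proves (16). The last claim follows from $\log(1+z)\le\log^+z+\log2$. ∎

## VI. New Capacity Results

The bounds (9) and (16) differ only in $\log^+z$ versus $\log(1+z)$. We narrow this gap by using (15) with $\tau>1$.

**Theorem 9. A proper split achieves capacity.** Assume (2), and let $\bar z=\min\{\rho,(e^{R_0}-1)/\sigma\}$. Suppose there are $x\in(0,x_0]$ and $1<\tau<\gamma_1<\gamma_a<\sigma$ such that, with $y=x+1/x$ and $z=\bar z$,
$$z^2\gamma_a\gamma_1\le1, \tag{17a}$$
$$\frac{y^2}{\gamma_a}+\frac{x^2+2xyz\tau+y^2z^2\tau}{\tau-1}\le1, \tag{17b}$$
$$\gamma_b:=\tau+\frac{\gamma_a(1+z\tau)^2}{1-z^2\tau\gamma_a}\le\sigma, \tag{17c}$$
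$$\frac{\tau(1+\gamma_az)}{1+\tau z}\le\frac{\gamma_1(\sigma-\gamma_a)}{\sigma-\gamma_1}. \tag{17d}$$
Then
$$R_2^*(R_0)=R_{\rm pub}(z^*)+R_{\rm priv}(z^*), \tag{18}$$
where $z^*$ is the largest $z\le\rho$ with $R_{\rm priv}(z)\le R_0$. The public fraction $\beta=1-z^*/\rho$ lies strictly between $0$ and $1$ whenever $0<R_0<R_{\rm priv}(\rho)$.

*Proof:* The function $R_{\rm pub}$ is strictly decreasing, and $R_{\rm pub}+R_{\rm priv}$ is strictly increasing. So the right side of (18) equals
$$\max_{0\le z\le\rho}\big\{R_{\rm pub}(z)+\min\{R_{\rm priv}(z),R_0\}\big\}, \tag{19}$$
with unique maximizer $z^*$. This rate is achievable by Th. 4.

For the converse, keep the tangent $\ell_1$. Let $\ell_0(\gamma)=A_0(1+z_0\gamma)$ be the chord of $e^\Phi$ through $\gamma_a$ and $\sigma$. Its slope is at most that of $\ell_1$, and $\ell_0(\gamma_1)\ge\ell_1(\gamma_1)$. Hence $0\le z_0\le z_1\le\rho$. The left sides of (17) increase with $z$, so (17) holds for all $z\in[0,\bar z]$.

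*Step 1.* We show that
$$G((\tau-1)|V|^2)\ge\mathcal C(\tau z)\qquad\text{for }0\le z\le\min\{z_0,\bar z\}. \tag{20}$$
Put $t=\tau-1$ and $\nu=1/\gamma_a-z^2\tau$, which is positive by (17a). With independent standard noises, let
$$Y=V+N/\sqrt t,\qquad Y'=S-z\tau V+\sqrt\nu N',\qquad Y''=Y'+ztY .$$

The pair $(Y,Y')$ has the form $q=t|V|^2+|S-z\tau V|^2/\nu$, and $1+d(q)=\gamma_b$. Since
$$xU+S/x=y(S-z\tau V)+(x+z\tau y)V,$$
the Cauchy–Schwarz inequality gives $q_x\preceq[y^2\nu+(x+z\tau y)^2/t]\,q$. The bracket is the left side of (17b). Lem. 6 therefore gives $G(q)=\Phi(\gamma_b)$.

Next, $Y''$ is $S-zV$ plus Gaussian noise of variance $1/\gamma_a-z^2$. Condition (17a) allows us to apply (11), which gives $\frac1nh(Y'')\to\log(\pi e/\gamma_a)+\Phi(\gamma_a)$. Moreover,
$$h(Y|W_1)\ge h(Y,Y''|W_1)-h(Y'')=h(Y,Y'|W_1)-h(Y'').$$
It follows that
$$G(t|V|^2)\ge\Phi(\gamma_b)-\Phi(\gamma_a)+\log(\nu\gamma_a)\ge\log\frac{\nu\gamma_a(1+z\gamma_b)}{1+z\gamma_a}=\mathcal C(\tau z).$$
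The second inequality uses $\gamma_a<\gamma_b\le\sigma$, the chord $\ell_0$, and $z\le z_0$.

*Step 2.* We show that $z_0\le\bar z$. Otherwise $\bar z<\rho$, so $\mathcal C(\sigma\bar z)=R_0$. By concavity, $e^{\Psi(\tau)}\le\ell_0(\tau)$. Then (15), (20) and $R_2\ge\Phi(\sigma)$ give
$$R_0\ge\mathcal C(\tau\bar z)+\log\frac{1+\sigma z_0}{1+\tau z_0}>\mathcal C(\sigma\bar z),$$
a contradiction.

*Step 3.* We may now take $z=z_0$ in (20). By (15),
$$R_2-R_0\le\log A,\qquad A:=\frac{\ell_1(\tau)}{1+\tau z_0}\in[1,\ell_1(\gamma_1)] .$$
Let $\ell(\gamma)=A(1+\hat z\gamma)$ be the line that meets $e^\Phi$ at $\gamma_1$. For an affine function $f$, put
$$D(f)=\sigma f(\gamma_1)-\frac{(\sigma-\gamma_1)f(\tau)}{1+\tau z_0}-\frac{\gamma_1(1+\sigma z_0)f(\gamma_a)}{1+\gamma_az_0}.$$
For $f=\ell_1$, the first two terms together equal $\gamma_1\ell(\sigma)$. The last fraction is at least $\gamma_1e^{\Phi(\sigma)}$, because $\ell_1(\gamma_a)\ge\ell_0(\gamma_a)$. Hence $\gamma_1(\ell(\sigma)-e^{\Phi(\sigma)})\ge D(\ell_1)$.

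Direct substitution gives $D(1+z_0\gamma)=0$, and by (17d),
$$D(\gamma)=\frac{\gamma_1(\sigma-\gamma_a)}{1+\gamma_az_0}-\frac{(\sigma-\gamma_1)\tau}{1+\tau z_0}\ge0 .$$
Since $\ell_1=A_1(1+z_0\gamma)+A_1(z_1-z_0)\gamma$, we get $D(\ell_1)\ge0$. So Lem. 7 applies to $\ell$, and
$$R_2\le R_{\rm pub}(\hat z)+\min\{R_{\rm priv}(\hat z),R_0\},\qquad 0\le\hat z\le\rho .$$
This is at most (19). ∎

**Corollary 10. Two explicit regimes.** Let $a\ne0$. Then (18) holds in each of the following cases.

(A) $20|a|^2\kappa(1+P_1)e^{R_0}\le1$, with $P_2$ arbitrary.

(B) $\theta:=|a|^2\max\{1,b^2\}<1$, $\mu:=\min\{|a|^2P_2,\theta(e^{R_0}-1)\}<1$, and $P_1$ is sufficiently small given $a,b,P_2,R_0$.

*Proof:* Condition (2) holds in both cases.

(A) Put $\epsilon=1/(1+P_1)$, $\lambda=1-\epsilon=1/\gamma_1$ and $w=\lambda\epsilon\le1/4$. Since $1/\sigma=w|a|^2\kappa$, we have $\bar z+1/\sigma\le w\epsilon/20$. Choose
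$$x^2=w/4,\qquad \tau=1+\epsilon/2,\qquad \gamma_a=10/w.$$
Then $\gamma_a(\bar z+1/\sigma)\le\epsilon/2$ and $\bar z\le1/80$. We check the four conditions in turn.

- The left side of (17a) is at most $1/40$.
- The left side of (17b) is at most $(0.4+0.21w)+\lambda/2+0.32w+0.04w$. This is below $1$ because $w\le\epsilon$.
- For (17c), $\gamma_b\le1.5+1.05\gamma_a<2\gamma_a\le\sigma$.
- For (17d), $\lambda\tau(1+\gamma_a\bar z)\le1-\epsilon/2+\gamma_a\bar z\le1-\gamma_a/\sigma\le(\sigma-\gamma_a)/(\sigma-\gamma_1)$.

(B) Choose $r>1$ with $r\theta<1$ and $r\mu^2<1$. Take $x=x_0$, $\tau=2$ and $\gamma_a=r\gamma_1$. As $P_1\to0$, we have $\gamma_1/\sigma\to\theta$ and $\gamma_1\bar z\to\mu$. The left sides of (17a) and (17b) tend to $r\mu^2$ and $1/r$, and $\gamma_b/\sigma\to r\theta$. In (17d) the left side stays bounded and the right side diverges. ∎

A limited link makes the split useful because only the private part has to cross it. In Th. 9 the private part is made as large as the link allows, and the remaining power goes to the public part.

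We turn to the link rate needed at the known capacity points.

**Theorem 11. Cooperation needed at the binning corner.** Assume (2) and (8). At $\mathbf r(1)$, where $R_2=\mathcal C(\gamma_2\rho)+\Delta$,
$$R_2-\log\big(\max\{1,\rho\}+1/\sigma\big)\ \le\ R_0^*\ \le\ R_2-\log^+\rho . \tag{21}$$
If $\rho\le1-2/\sigma$, then $R_0^*=R_2$. If (8) holds for all large $P_2$, then
$$\lim_{P_2\to\infty}R_0^*=\log\frac{(1+P_1)^2}{|a|^2P_1\,(1+\min\{1,b^2\}P_1)}. \tag{22}$$

*Proof:* For $b>1$, expanding (4) shows that (8) is equivalent to $(1+P_1)(1+\gamma_3\rho)\ge1+b^2P_1+P_2$. So $R_{\rm priv}(\rho)=R_2$, and the same holds for $b\le1$. The upper bound in (21) is Th. 4 with $z=\rho$.

For the converse, apply Lem. 7 to the chord of $e^\Phi$ through $0$ and $\sigma$. The slope of this chord must be $\rho$. By concavity and the power constraint, $\Phi(\gamma)=\mathcal C(\gamma\rho)$ on $[0,\sigma]$. Concavity of $e^\Psi$ then gives $\Psi(1)\le\mathcal C(\rho)$.

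*Step 1: a reflection symmetry.* Put $k=\sqrt{\sigma-1}$, $c=\rho/(1+\rho)$ and
$$v=1+k^2c=\frac{1+\sigma\rho}{1+\rho}.$$
We claim that, for every real $x$,
$$e^{G(|xU+kS|^2)}=\varphi\big((x+kc)^2\big),\qquad \varphi(s):=v\,e^{G(s|U|^2/v)}. \tag{23}$$

Let $\hat U=U+N'/\sqrt L$ and $\Xi=k(S-c\hat U)+N$. Since $\mathbb E\langle V,S\rangle=o(n)$,
$$\tfrac1n\mathbb E\|\Xi\|^2\le v+k^2c^2/L+o(1).$$
Also
$$\tfrac1nh(\Xi|W_1,\hat U)\to\log\pi e+G(k^2|S|^2+L|U|^2)-G(L|U|^2).$$
By (12), as $L\to\infty$ this tends to $\log\pi e+\Phi(\sigma)-\Psi(1)\ge\log\pi ev$.

Lem. 3(b) thus couples $\Xi$ with $Z\sim\mathcal N_{\mathbb C}(0,vI)$, independent of $(W_1,\hat U)$. The mean square distance is at most $n\epsilon_L+o(n)$, where $\epsilon_L\to0$. Now
$$xU+kS+N=(x+kc)\hat U+\Xi-xN'/\sqrt L .$$
By Lem. 3(c), its normalized entropy given $W_1$ differs from that of $(x+kc)\hat U+Z$ by an amount that vanishes as $n\to\infty$ and then $L\to\infty$. Given $W_1$, the latter vector is distributed as $(x+kc)U$ plus independent Gaussian noise of variance $v+(x+kc)^2/L$. This proves (23).

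*Step 2: three evaluations.* The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=v$. Take $x=0$, $x=1/k$ and $x=-k$ in (23), and use (13) for the second. This gives
$$\varphi(k^2c^2)=1+k^2\rho,\qquad \varphi\big((1/k+kc)^2\big)=1+\sigma\rho,\qquad \varphi\big(k^2(1-c)^2\big)=e^{G(k^2|V|^2)}=:\Gamma .$$
By (15) with $\tau=\sigma$,
$$R_2-R_0\le\log\frac{1+\sigma\rho}{\Gamma}.$$

- If $\rho\ge1$, then $1-c=c/\rho\le c$. Concavity gives $\Gamma\ge v+(1+k^2\rho-v)/\rho^2=\sigma$, so $R_2-R_0\le\log(\rho+1/\sigma)$.
- If $\rho<1$, monotonicity gives $\Gamma\ge1+k^2\rho$, so $R_2-R_0\le\mathcal C\big(\rho/(1+k^2\rho)\big)\le\mathcal C(1/\sigma)$.
- If $\rho\le1-2/\sigma$, then $k(1-c)\ge1/k+kc$. Hence $\Gamma\ge1+\sigma\rho$ and $R_0\ge R_2$.

Finally, both sides of (21) tend to $\Delta+\log\gamma_2$ as $P_2\to\infty$, which is (22). ∎

For $b\le1$ and $\rho\ge1$, the bounds (21) read $\log\sigma\le R_0^*\le\log(\sigma+1/\rho)$. For fixed $b\le1$, $P_1$ and $P_2$, every sufficiently small $a\ne0$ requires the whole primary message, although $a=0$ requires none of it.

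The next cases are simpler and do not need (2).

**Theorem 12. Beamforming points and the superposition corner.**

(a) If $b>0$, $\alpha<1$ and $\mathbf r(\alpha)$ is achievable in the G-CIFC, then $R_0^*=R_2$ at this point.

(b) If $b\ge1$ and (7) holds, then $R_0^*=[R_2-\mathcal C(P_2)]^+$ at $\mathbf r(1)$.

*Proof:* Fano's inequality gives
$$nR_2\le nR_0+I(X_2;X_2+N_2|J)+o(n). \tag{24}$$
This proves the converse in (b). For achievability, use the compound multiple access scheme with conferencing [4], with independent Gaussian inputs. It requires, for $j=1,2$,
$$R_1\le I(X_1;Y_j|X_2),\qquad R_2\le R_0+I(X_2;Y_j|X_1),\qquad R_1+R_2\le I(X_1,X_2;Y_j).$$
Under $b\ge1$ and (7), these reduce to $R_2\le R_0+\mathcal C(P_2)$.

In (a), sending $W_2$ over the link suffices. For the converse, let $\bar X_1=\mathbb E[X_1|W_2]$, which is a function of $J$. Since $I(W_1;Y_1|W_2)\ge n\,\mathcal C(\alpha P_1)-o(n)$, we have $\mathbb E\|\bar X_1\|^2\le n\bar\alpha P_1+o(n)$. By Lem. 3(a) and monotonicity, we also have
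$$I(W_1;Y_2|W_2)\ge n\,\mathcal C(\min\{1,b^2\}\alpha P_1)-o(n).$$
Add $I(W_2;Y_2)\ge nR_2-o(n)$ and apply the maximum entropy bound to $Y_2$. This gives
$$\Re\,\mathbb E\langle\bar X_1,X_2\rangle\ge n\sqrt{\bar\alpha P_1P_2}-o(n).$$
Hence $\mathbb E\|X_2-\sqrt{P_2/(\bar\alpha P_1)}\,\bar X_1\|^2=o(n)$, and the mutual information in (24) is $o(n)$. ∎

## VII. Numerical Results

Rates in this section are in bits.

Take $a=1/2$, $b=1$, $P_1=0.1$ and $P_2=2$. Then $\gamma_1=11$, $\sigma=44$ and $\rho\approx0.0413$. Conditions (17) hold at $z=\rho$ with $x=x_0$, $\tau=2$ and $\gamma_a=22$. So Th. 9 gives $R_2^*$ for every link rate, and the optimal split passes through every value in $[0,1]$.

| $R_0$ | 0 | 0.5 | 1 | $\ge1.495$ |
|---|---|---|---|---|
| $R_2^*(R_0)$ | 0.541 | 0.898 | 1.219 | 1.495 |
| public fraction $\beta$ | 1 | 0.772 | 0.450 | 0 |

Next take $a=0.1$, $b=0.5$ and $P_1=10$, so that $\sigma\approx345.7$ and $\rho=P_2/1210$. By Th. 11, the corner $\mathbf r(1)$ needs the whole primary message for $P_2\le1203$, and strictly less for $P_2>1210$.

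| $P_2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|
| $R_2$ | 8.16 | 11.48 | 18.12 |
| $R_0^*$ | 8.16 | 8.43 | 8.43 |

In the last two columns the bounds (21) differ by less than $10^{-3}$ bit.

## VIII. Conclusion

We asked how many bits about the primary message the cognitive encoder needs. For a cognitive user at its interference-free rate, and under (2), we found the answer to within one bit. Under (17) we found it exactly, and there a proper split of the primary message is optimal at every intermediate link rate. At the binning corner, coset sharing is optimal up to a gap that vanishes as the primary power grows.

Three problems remain open: closing the gap in (21), finding the trade-off when $b>1$ and $|a|b\ge1$, and finding it for cognitive rates below $\mathcal C(P_1)$.

## References

[1] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, 2006.

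[2] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2007.

[3] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

[4] I. Marić, R. Yates and G. Kramer, "Capacity of interference channels with partial transmitter cooperation," *IEEE Trans. Inf. Theory*, 2007.

[5] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

[6] S. Rini, E. Kurniawan and A. Goldsmith, "Primary rate-splitting achieves capacity for the Gaussian cognitive interference channel," arXiv:1204.2083.

[7] I. Marić, A. Goldsmith, G. Kramer and S. Shamai, "On the capacity of interference channels with a partially-cognitive transmitter," *Proc. IEEE ISIT*, 2007.

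[8] G. Chung, S. Sridharan, S. Vishwanath and C. S. Hwang, "On the capacity of partially cognitive radios," arXiv:0812.4985.

[9] I.-H. Wang and D. Tse, "Interference mitigation through limited transmitter cooperation," arXiv:1004.5421.

[10] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," arXiv:1504.04419.

[11] R. Bustin, H. V. Poor and S. Shamai, "The effect of maximal rate codes on the interfering message rate," *Proc. IEEE ISIT*, 2014.

[12] N. Liu, I. Marić, A. Goldsmith and S. Shamai, "Capacity bounds and exact results for the cognitive Z-interference channel," arXiv:1112.2483.

[13] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, 2005.

[14] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

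[15] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[16] M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, 1985.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[18] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, 1945.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
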